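\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\title{Optimal Control of Odd Cyclic Evolutionary Games Whose Quasi-Linearization Cannot Be Stabilized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the replicator dynamics of the cyclic game with an odd number $N\geq5$ of strategies. A planner varies the winner's payoff, and pays a quadratic cost for this control and for the distance to the uniform state. The quasi-linearization that Griffin and Fan used for complete odd circulant games here has infinite cost, on an infinite horizon, from almost every state. We prove that the nonlinear problem has finite cost from every interior state, and that an explicit feedback stabilizes the uniform state on the whole interior. At a small distance $\rho$ along any ray with nonzero Fourier coefficients, the optimal cost lies between two fractional powers of $\rho$, and optimal trajectories must first move away from their target. For $N=5,7$, and for an open set of circulant games of each odd order $N\geq5$, we find the exact exponent and leading constant. For the five-strategy cyclic game the exponent is $(15+\sqrt5)/22$. For cyclic games with $N\geq9$ the exact exponent remains open.
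\end{abstract}

\section{Introduction}

Cyclic dominance sustains diversity in populations ranging from lizards \cite{SL96} to bacteria \cite{KRFB02}. Its standard model is the replicator equation with a circulant payoff matrix \cite{HS98}. The simplest example with $N$ strategies is the \emph{cyclic game}, in which the strategies sit on a ring and each beats one neighbor and loses to the other. When wins and losses balance, the dynamics are the Volterra lattice \cite{KvM75,Mos75}. When only wins count, they are the hypercycle, whose uniform state is unstable for $N\geq5$ \cite{HS98}.

Several authors have asked how systems of this kind can be steered. Raju and Krishnaprasad \cite{RK20} give Lie algebraic conditions for controllability of a class of replicator systems. Zhang, Du and Dong \cite{ZDD26} give criteria for one player to steer regularized learners. Sarychev \cite{S08} controls periodic particle chains with one force, and Bargo and Simpore \cite{BS25} stabilize a non-transitive competition model by acting on one species.

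Closest to our subject, Griffin and Belmonte \cite{GB17} and Griffin and Fan \cite{GF} ask for the cheapest way to bring a population toward its uniform state by varying one payoff parameter. The latter paper treats complete odd circulant games, where every pair of distinct strategies has a winner. It replaces the uncontrolled and controlled vector fields by their Jacobians, which commute, and uses the vanishing Lie bracket to derive an equation for the optimal control of this \emph{quasi-linearized} problem. The first problem it leaves open is to treat cyclic games and other circulant games, and to find what further dynamics govern their optimal controls.

We take up this problem for the nonlinear dynamics. For cyclic games with $N\geq5$ there is no useful alternative. The control damps some Fourier modes while it amplifies others, and the vanishing bracket then prevents the quasi-linearized state from ever approaching its target. Convergence has to come from the terms that quasi-linearization discards.

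We prove the following for odd $N\geq5$. Here $V$ is the optimal cost on an infinite horizon. Statements involving $\rho$ concern initial states at distance $\rho\to0$ from the uniform state, along a fixed ray with nonzero Fourier coefficients.
\begin{enumerate}
\item In the cyclic game, $V$ is finite at every interior state. An explicit feedback of arbitrarily small amplitude makes the uniform state globally asymptotically stable on the interior of the simplex (Theorem \ref{thm:global}).

\item For circulant games satisfying explicit spectral conditions, $V\sim C\rho^{\alpha}$, with $C$ and $\alpha<1$ given in closed form (Theorem \ref{thm:sharp}). The conditions hold on a nonempty open set for each $N$. They also hold for the cyclic games with $N=5$, where $\alpha=(15+\sqrt5)/22$, and $N=7$, where $\alpha\approx0.6285$. An asymptotically optimal control amplifies one mode, uses its square to cancel a second mode by resonant forcing, and then reverses the amplification.

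\item In the cyclic game with $N\geq9$, $c\rho^{\alpha}\leq V\leq C\rho^{1/4}$ for an explicit $\alpha<2/3$. In every cyclic game with odd $N\geq5$, optimal trajectories move out to distance at least $\rho^{9/10}$ before converging (Theorem \ref{thm:cyclic}).
\end{enumerate}

Several of our tools are classical. The feedback is of Jurdjevic--Quinn type \cite{JQ78}, and our contribution there is to verify LaSalle's condition. Reaching missing directions through quadratic terms is familiar from fluid control \cite{AS05}, and averaging of oscillatory control problems is developed in \cite{BP13}. H\"older estimates for value functions appear in \cite{P13}, with exponents determined by bracket lengths. Our exponents come from ratios of eigenvalues and can be irrational. The constant in the second result is a geodesic length in a generalized Grushin plane, whose geodesics are known \cite{CL12,B20}.

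Section \ref{sec:prelim} fixes notation and derives a normal form. Section \ref{sec:general} states the control problem and proves the results for general circulant games. Section \ref{sec:cyclic} treats cyclic games, and Section \ref{sec:final} lists open questions. Appendix \ref{app:control} states the results we use from geometric control, and Appendix \ref{app:proofs} proves three technical lemmas.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $N=2n+1$, and read subscripts in $\mathbb{Z}_N$. Let $\Delta_N$ be the probability simplex in $\mathbb{R}^N$, and put $\bu^*=\frac1N\mathbf{1}$ and $\bx=\bu-\bu^*$. A \emph{circulant game} has payoff matrix $\bL+\gamma\bM$, where $\bL$ and $\bM$ are real circulant matrices and $\bL^T=-\bL$. With $\psi=\bx^T\bM\bx$, its replicator dynamics are
\begin{equation}\label{eq:rep}
\dot\bu=\bF(\bu)+\gamma\bG(\bu),\qquad F_i=u_i(\bL\bx)_i,\qquad G_i=u_i\big((\bM\bx)_i-\psi\big).
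\end{equation}
The relative entropy $D=-\frac1N\sum_i\log(Nu_i)$ is positive except at $\bu^*$, is comparable to $\norm{\bx}^2$ near $\bu^*$, and has compact sublevel sets in the interior of $\Delta_N$. Summing $\dot u_i/u_i$ gives
\begin{equation}\label{eq:entropy}
\dot D=\gamma\psi.
\end{equation}

A \emph{mode} is a nonzero $k\in\mathbb{Z}_N$. Put $\theta_k=2\pi k/N$ and write $x_j=N^{-1/2}\sum_{k\neq0}z_ke^{\ii j\theta_k}$. Then $z_{-k}=\bar z_k$ and $\norm{\bx}^2=\sum_k|z_k|^2$. Let $\ii\omega_k$ and $h_k$ be the eigenvalues of $\bL/N$ and $\bM/N$ on the vector $(e^{\ii j\theta_k})_j$, and let $c_k=\operatorname{Re}h_k$. Equation \eqref{eq:rep} becomes
\begin{equation}\label{eq:fourier}
\dot z_k=(\ii\omega_k+\gamma h_k)z_k+\frac{\sqrt N}{2}\sum_{j+l=k}\big(\ii(\omega_j+\omega_l)+\gamma(h_j+h_l)\big)z_jz_l-\gamma\psi z_k,
\end{equation}
where the sum is over ordered pairs of modes. A \emph{triad} is a pair of modes $(j,l)$ with $j+l\neq0$. For a triad, set
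\[
\Omega_{jl}=\omega_j+\omega_l-\omega_{j+l},\qquad \eta_{jl}=h_j+h_l-h_{j+l},\qquad\kappa_{jl}=\operatorname{Re}\eta_{jl}.
\]

In variables $w_k$ labeled by modes, the monomial $w^m=w_{k_1}\cdots w_{k_d}$ has \emph{degree} $|m|=d$ and \emph{index} $k_1+\dots+k_d\in\mathbb{Z}_N$. An analytic vector field commutes with rotation of the strategies exactly when its $k$th component contains only monomials of index $k$. In a $k$th component, $O_d$ denotes a convergent series of monomials of index $k$ and degree at least $d$.

Among any $N$ residues, some nonempty subcollection sums to zero. Thus every monomial in $O_d$ is divisible by one of the same index with degree in $[d,d+N)$. For small complex $w$ this gives
\begin{equation}\label{eq:Od}
|O_d|\leq C\max\{|w^m|: m\text{ has index }k,\ d\leq|m|<d+N\}.
\end{equation}

We use the following nonresonance condition.
\begin{itemize}
\item[(A1)] $\Omega_{jl}\neq0$ for every triad. Also $\omega_i+\omega_j+\omega_l\neq\omega_{i+j+l}$ whenever $i,j,l$, their sum and their three pairwise sums are nonzero.
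\end{itemize}

\begin{lemma}\label{lem:nf}
Under (A1) there are analytic coordinates $w=z+O(|z|^2)$ near $\bu^*$, which commute with rotation and satisfy $w_{-k}=\bar w_k$, such that
\begin{equation}\label{eq:nf}
\dot w_k=(\ii\omega_k+\gamma h_k)w_k+\gamma\sum_{j+l=k}g_{jl}w_jw_l+\sum_l\Pi_{kl}w_lw_{-l}w_k+\gamma O_3+O_4.
\end{equation}
Here the $\Pi_{kl}$ are constants and
\begin{equation}\label{eq:g}
g_{jl}=\frac{\sqrt N}{2\Omega_{jl}}\big((\omega_j+\omega_l)h_{j+l}-(h_j+h_l)\omega_{j+l}\big).
\end{equation}
\end{lemma}
\begin{proof}
We take two Poincar\'e normalization steps. The substitution $w_k=z_k+\sum_{j+l=k}\beta_{jl}z_jz_l$ adds $(\ii\Omega_{jl}+\gamma\eta_{jl})\beta_{jl}$ to the quadratic coefficient in \eqref{eq:fourier}. The choice $\beta_{jl}=-\sqrt N(\omega_j+\omega_l)/(2\Omega_{jl})$ leaves $\gamma g_{jl}$. A cubic substitution then removes the nonresonant cubic terms of $\bF$ without changing terms of lower degree. By (A1), the only cubic terms left in $\bF$ are $w_lw_{-l}w_k$. Both substitutions respect indices and complex conjugation.
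\end{proof}

\section{The Control Problem and General Results}\label{sec:general}

Fix $r>0$. The problem posed in \cite{GF} is to minimize
\[
\cJ_{t_f}(\gamma)=\int_0^{t_f}\frac12\norm{\bx}^2+\frac r2\gamma^2\,dt
\]
subject to \eqref{eq:rep} and $\bx(0)=\bx_0$. Let $V_{t_f}(\bx_0)$ be the infimum over locally square integrable controls, and write $\cJ=\cJ_\infty$ and $V=V_\infty$. Replacing $(\bM,\gamma)$ by $(-\bM,-\gamma)$ leaves these values unchanged. The controls we construct can be made uniformly as small as desired. Our bounds on $V$ therefore also hold under a constraint $|\gamma|\leq\gamma_0$, for any $\gamma_0>0$.

\begin{lemma}\label{lem:basic}
The values $V_{t_f}$ increase to $V$ as $t_f\to\infty$. If $V(\bx_0)$ is finite it is attained, and every trajectory of finite cost converges to $\bu^*$. If $\norm{\bx_0}+\cJ$ is small enough, then
\begin{equation}\label{eq:apriori}
\int_0^\infty|\gamma|\norm{\bx}+\norm{\bx}^2\,dt\leq C\cJ,\qquad\sup_t\norm{\bx}\leq C(\norm{\bx_0}+\cJ).
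\end{equation}
\end{lemma}
\begin{proof}
A sequence of controls bounded in $L^2$ has a weakly convergent subsequence. Since \eqref{eq:rep} is affine in $\gamma$, the trajectories converge uniformly on bounded intervals, and the cost is lower semicontinuous. Apply this to minimizing sequences, and then to finite-horizon minimizers extended by zero. This gives attainment and the limit. Along a trajectory of finite cost, $\bx$ is uniformly continuous and square integrable, so it tends to zero.

The first bound in \eqref{eq:apriori} is immediate. The second follows from it, since \eqref{eq:entropy} gives $|\frac{d}{dt}\sqrt D|\leq C|\gamma|\norm{\bx}$ near $\bu^*$.
\end{proof}

From now on $\bm\xi$ is a fixed unit vector with $\mathbf{1}^T\bm\xi=0$ and Fourier coefficients $\xi_k$. Local statements concern $\bx_0=\rho\bm\xi$ as $\rho\to0^+$. Positive constants $c,C$ may depend on the game, $r$, $\bm\xi$ and fixed auxiliary parameters, but not on $\rho$ or the control. We write $A\asymp B$ for $cB\leq A\leq CB$.

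\subsection{Failure of the Quasi-Linearization}

Let $\Gamma(t)=\int_0^t\gamma$. The quasi-linearized dynamics keep only the first term of \eqref{eq:fourier}, so that $|z_k(t)|=|z_k(0)|e^{c_k\Gamma(t)}$. If $c_j>0>c_l$, then for every control
\[
\norm{\bx(t)}\geq\min(|z_j(0)|,|z_l(0)|)\qquad\text{for all }t.
\]
The quasi-linearized cost is therefore infinite from almost every state. This does not occur in \cite{GF}, where every $c_k$ equals $-1/(2N)$.

To follow the nonlinear dynamics, define
\[
\zeta_k=w_ke^{-\ii\omega_kt-h_k\Gamma},\qquad\sigma_k=\rho e^{c_k\Gamma}.
\]
Then $\zeta_k(0)=\rho\xi_k+O(\rho^2)$ and $|w_k|=\sigma_k|\zeta_k|/\rho$. Each nonlinear term of \eqref{eq:nf} contributes to $\dot\zeta_k/\rho$ with its modulus divided by $\sigma_k$. The next result shows that a cheap control must overshoot.

\begin{proposition}\label{prop:overshoot}
Assume (A1), that all $\xi_k\neq0$, and that $c_+=\max c_k>0>c_-=\min c_k$. Let $\Lambda=(c_+-c_-)/\min(c_+,|c_-|)$. For small $\rho$, every control satisfies
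\[
\cJ\cdot\big(\sup_t\norm{\bx}/\rho\big)^{\Lambda}\geq c.
\]
Consequently $V(\rho\bm\xi)\geq c\rho^{\Lambda/(\Lambda+1)}$.
\end{proposition}
\begin{proof}
We may assume $\cJ$ is small, so that \eqref{eq:nf} applies for all time. Let $T$ be the first time that $|\zeta_k-\rho\xi_k|=\rho|\xi_k|/2$ for some $k$. Up to time $T$ we have $\norm{\bx}\asymp\max_k\sigma_k\geq\rho$. Hence $T<\infty$, and
\[
\norm{\bx}/\sigma_k\leq Ce^{(c_+-c_-)|\Gamma|}\leq C(\norm{\bx}/\rho)^\Lambda.
\]
Thus $|\dot\zeta_k|/\rho\leq C(\norm{\bx}/\rho)^\Lambda(|\gamma|\norm{\bx}+\norm{\bx}^2)$. Integration over $[0,T]$ gives the first claim. The second follows from \eqref{eq:apriori}.
\end{proof}

\subsection{The Sharp Cost Law}

Suppose there is a mode $p$ for which, with $q=2p$, the following hold.
\begin{itemize}
\item[(A2)] $c_p>0>c_q$ and $g_{pp}\neq0$, and $c_q\leq c_k<c_p$ for all modes $k\neq\pm p$.
\item[(A3)] With $\nu=|c_q|/c_p$, we have $\nu>\frac12$ and $\kappa_{jl}>(2+\nu)c_q$ for every triad.
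\end{itemize}
Condition (A3) follows from (A2) if $\nu>1$. For the matching upper bound we add:
\begin{itemize}
\item[(A4)] $c_k>0$ for all modes $k\neq\pm q$.
\end{itemize}
The eigenvalues $\ii\omega_k$ and $h_k$ can be prescribed freely for $1\leq k\leq n$. So (A1)--(A4) hold on a nonempty open set of circulant games for each odd $N\geq5$. When $N=5$, they hold for $\bM$ or $-\bM$ in almost every game with $c_1c_2<0$, with $p$ chosen to minimize $|c_p|$.

Define
\begin{equation}\label{eq:a}
\begin{gathered}
\mu=1+\nu,\qquad\alpha=\frac{\mu}{\mu+1},\qquad\pi_\mu=2\int_0^1\frac{ds}{\sqrt{1-s^{2\mu}}},\\
a_1=\left(\frac{\sqrt2(\mu+1)c_p}{\pi_\mu|g_{pp}|}|\xi_p|^\nu|\xi_q|\right)^{1/(\mu+1)},\qquad a=a_1\rho^\alpha.
\end{gathered}
\end{equation}
Integrating the derivative of $s\sqrt{1-s^{2\mu}}$ shows that
\begin{equation}\label{eq:beta}
2\int_0^1\frac{s^{2\mu}\,ds}{\sqrt{1-s^{2\mu}}}=\frac{\pi_\mu}{\mu+1},\qquad2\int_0^1\sqrt{1-s^{2\mu}}\,ds=\frac{\mu\pi_\mu}{\mu+1}.
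\end{equation}

\begin{theorem}\label{thm:sharp}
Assume (A1)--(A3) and $\xi_p\xi_q\neq0$. As $\rho\to0$,
\begin{equation}\label{eq:law}
V(\rho\bm\xi)\geq(1+o(1))\frac{\sqrt{2r}\,\pi_\mu}{c_p}\,a_1\rho^\alpha.
\end{equation}
If (A4) also holds, then \eqref{eq:law} is an equality, and every optimal trajectory satisfies $\sup_t\norm{\bx}\geq(\sqrt2-o(1))a_1\rho^\alpha$.
\end{theorem}

The number $\pi_\mu a$ is the length of a geodesic of $dR^2+R^{-2\mu}dy^2$ that leaves the line $R=0$, reaches $R=a$ and returns \cite{CL12,B20}. In our problem $R$ is the amplitude of mode $p$, and $y$ measures how much of $\zeta_q$ has been cancelled. The proof below does not rely on this interpretation.

\begin{proof}[Proof of the lower bound]
Let $\delta=\rho^\alpha$, so that $\delta^{\mu+1}=\rho^\mu$. It suffices to consider controls with $\cJ\leq C\delta$. For these, both left sides in \eqref{eq:apriori} are $O(\delta)$.

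\emph{Step 1: only one nonlinear term matters.} Fix $\varepsilon\in(0,1)$ and a large $K$. Let $T$ be the first time that $|\zeta_q|$ reaches $\varepsilon\rho|\xi_q|$ or $K\rho$, or that $|\zeta_k-\rho\xi_k|$ reaches $\rho|\xi_p|/2$ for some $k\neq\pm q$. Up to time $T$,
\[
|w_k|\leq C\sigma_k,\qquad\norm{\bx}\asymp\rho X,\qquad\text{where }X=\max(e^{c_p\Gamma},e^{c_q\Gamma})\geq1.
\]
Hence $T<\infty$ and $X\leq C\delta/\rho=C\delta^{-1/\mu}$.

For a triad, $\sigma_j\sigma_l/\sigma_{j+l}=\rho X^{\lambda}$, where $\lambda=\kappa_{jl}/c_p$ if $\Gamma\geq0$ and $\lambda=\kappa_{jl}/c_q$ if $\Gamma<0$. Unless $j=l=\pm p$, (A2) and (A3) give $\lambda<\mu+1$, and so
\[
\sigma_j\sigma_l/\sigma_{j+l}=o(\delta^{-1})\norm{\bx}.
\]
Likewise $\norm{\bx}^2/\sigma_k\leq C\rho X^{2+\max(\nu,1/\nu)}$. This exponent is less than $2\mu+1$ because $\nu>\frac12$. Since $\rho=\delta^{(\mu+1)/\mu}$, we obtain $\norm{\bx}^2/\sigma_k=o(\delta^{-1})$.

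Set aside the term $\gamma g_{pp}w_p^2$ and its conjugate. All other nonlinear terms contribute $o(\delta^{-1})(|\gamma|\norm{\bx}+\norm{\bx}^2)$ to $\dot\zeta_k/\rho$, and this has integral $o(1)$. The term set aside contributes at most
\[
C|\gamma|\sigma_p^2/\sigma_q=C|\gamma|\sigma_p(\sigma_p/\rho)^\mu\leq C\delta^{-1}|\gamma|\norm{\bx}.
\]
This estimate uses only $|w_p|\asymp\sigma_p$, so its integral is bounded independently of $K$. For $K$ large and $\rho$ small, it follows that $\zeta_k=\rho(\xi_k+o(1))$ on $[0,T]$ for $k\neq\pm q$, and that $|\zeta_q(T)|=\varepsilon\rho|\xi_q|$. Moreover
\[
\zeta_q(T)-\zeta_q(0)=g_{pp}\rho^2\xi_p^2\int_0^T\gamma e^{\ii\Omega_{pp}t+\eta_{pp}\Gamma}\,dt+o(\rho).
\]
Put $R=|\xi_p|\sigma_p$, so that $\dot R=c_p\gamma R$ and $|w_p|=(1+o(1))R$. Put $\Phi=\Omega_{pp}t+(\operatorname{Im}\eta_{pp})\Gamma+\Phi_0$. Since $\kappa_{pp}=(\mu+1)c_p$, a suitable constant $\Phi_0$ and \eqref{eq:a} give
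\begin{equation}\label{eq:transfer}
\sqrt2c_p\int_0^T\gamma R^{\mu+1}\cos\Phi\,dt\geq(1-\varepsilon-o(1))\frac{\pi_\mu a^{\mu+1}}{\mu+1}.
\end{equation}

\emph{Step 2: the cost before time $T$.} Let $R_*=R(t_*)$ be the maximum of $R$ on $[0,T]$. Define
\[
\phi(R)=(1-\varepsilon)(R/R_*)^\mu,\qquad f=\sqrt{1-\phi^2},\qquad B=\operatorname{sgn}(t_*-t)f(R)+\sqrt2\,\phi(R)\cos\Phi.
\]
On each side of $t_*$, the function $R^2(B^2-1)$ is a sum of terms $A(R)\cos j\Phi$, where $j\in\{1,2\}$ and $|A|+|RA'|\leq CR^2$. Integrate the factor $e^{\ii j\Omega_{pp}t}$ by parts. Since $\Omega_{pp}\neq0$,
\[
\left|\int_0^TR^2(B^2-1)\,dt\right|\leq CR_*^2+C\int_0^TR^2|\gamma|\,dt=O(\delta^2).
\]
We also have $\frac12\norm{\bx}^2\geq|z_p|^2=|w_p|^2+O(\norm{\bx}^3)$ and $R^2B^2+\frac r2\gamma^2\geq\sqrt{2r}\,\gamma RB$. Therefore
\[
\cJ_T\geq\sqrt{2r}\int_0^T\gamma RB\,dt-o(\delta).
\]
The second term of $B$ is handled by \eqref{eq:transfer}. For the first, \eqref{eq:beta} gives
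\[
c_p\int_0^T\gamma R\operatorname{sgn}(t_*-t)f\,dt=\int_{R(0)}^{R_*}f\,dR+\int_{R(T)}^{R_*}f\,dR\geq\frac{\mu\pi_\mu}{\mu+1}R_*-R(0)-R(T).
\]

\emph{Step 3: the cost after time $T$.} At all times, \eqref{eq:nf} gives
\[
\tfrac{d}{dt}|w_p|\geq-c_p|\gamma||z_p|-C\big(|\gamma|\norm{\bx}^2+\norm{\bx}^3\big).
\]
The last term has integral $O(\delta^2)$, and $w_p\to0$. So the cost after $T$ is at least
\[
\sqrt{2r}\int_T^\infty|\gamma||z_p|\,dt\geq\frac{\sqrt{2r}}{c_p}R(T)-o(\delta).
\]
Adding the two costs and using $R(0)=o(\delta)$, we find
\begin{equation}\label{eq:final}
\cJ\geq\frac{\sqrt{2r}\,\pi_\mu}{c_p}\left(\frac{\mu}{\mu+1}R_*+\frac{(1-\varepsilon)^2-o(1)}{\mu+1}\,\frac{a^{\mu+1}}{R_*^\mu}\right)-o(\delta).
\end{equation}
By the weighted arithmetic--geometric mean inequality, the bracket is at least $((1-\varepsilon)^2-o(1))^{1/(\mu+1)}a$. Letting $\rho\to0$ and then $\varepsilon\to0$ proves \eqref{eq:law}.
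\end{proof}

\subsection{Construction of Controls}

The upper bound needs more care than an approximate cancellation, because any error left in $\zeta_q$ grows when the amplification is reversed. We give an exact construction that can cancel several modes together.

Assume (A1), and suppose the modes split into nonempty sets $\cK_+=\{k:c_k>0\}$ and $\cK_-=\{k:c_k<0\}$. For each $k\in\cK_-$, select $k',k''\in\cK_+$ with $k'+k''=k$, using the opposite pair for $-k$. Call $w_{k'}w_{k''}$ a \emph{selected} monomial, and write $\Omega_k,\eta_k,\kappa_k$ for the quantities of this triad. Note that $\kappa_k>0$. Define
\[
s_k=\sigma_k\quad(k\in\cK_+),\qquad s_k=\max(\sigma_k,\sigma_{k'}\sigma_{k''})\quad(k\in\cK_-).
\]

\begin{proposition}\label{prop:upper}
Let $\delta$ be a fixed positive power of $\rho$, and let $\Gamma^*$ be a fixed positive multiple of $\log(1/\rho)$. Suppose that for some $\epsilon>0$ and all small $\rho$:
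\begin{itemize}
\item[(B1)] The $\Omega_k$, $k\in\cK_-$, are distinct, and each $g_{k'k''}\xi_{k'}\xi_{k''}\neq0$.
\item[(B2)] At $\Gamma=\Gamma^*$, we have $\sigma_k\leq\delta$ for $k\in\cK_+$ and $\sigma_k\leq\sigma_{k'}\sigma_{k''}$ for $k\in\cK_-$.
\item[(B3)] For $0\leq\Gamma\leq\Gamma^*$ and every mode $k$, each unselected monomial of index $k$ satisfies $\sigma^m\leq\rho^\epsilon s_k$ if $|m|\in\{2,3\}$, and $\sigma^m\leq\rho^\epsilon\delta s_k$ if $|m|\geq4$.
\end{itemize}
Then $V(\rho\bm\xi)=O(\delta)$.
\end{proposition}
\begin{proof}
Decrease $\epsilon$ so that $\delta\leq\rho^\epsilon$. On $[0,\Gamma^*]$ every $s_l\leq\delta$. Each $s^m$ equals either $\sigma^m$ or a monomial in $\sigma$ of the same index and higher degree. So (B3) also holds with $s^m$ in place of $\sigma^m$.

Write the selected term in \eqref{eq:nf} as $\gamma\hat g_kw_{k'}w_{k''}$, where $\hat g_k$ is $g_{k'k''}$ if $k'=k''$ and $2g_{k'k''}$ otherwise. Let $\mathcal{N}_k$ be the sum of the other nonlinear terms. By \eqref{eq:Od}, for complex $w$ with all $|w_l|\leq Ks_l$,
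\begin{equation}\label{eq:rem}
|\mathcal{N}_k|\leq C_K\rho^\epsilon(|\gamma|+\delta)s_k.
\end{equation}

\emph{Stage 1: amplification.} Fix $S>0$. Apply $\gamma=\delta(1+\Gamma^*-\Gamma)^{-2}$ until $\Gamma=\Gamma_0:=\Gamma^*-S$. Here $\delta/\gamma=O(\log^2\rho)$, and $s_k/\sigma_k$ is nondecreasing in $\Gamma$. While all $|w_l|\leq Ks_l$, estimate \eqref{eq:rem} shows that the accumulated contribution of $\mathcal{N}_k$ to $\zeta_k/\rho$ is $o(s_k/\sigma_k)$. The selected term contributes $O(\rho^2e^{\kappa_k\Gamma})$ to $d\zeta_k/d\Gamma$. Hence
\begin{equation}\label{eq:stage1}
\begin{aligned}
|w_k|&=(|\xi_k|+o(1))\sigma_k&&(k\in\cK_+),\\
|w_k|&\leq|\xi_k|\sigma_k+C_0\sigma_{k'}\sigma_{k''}+o(s_k)&&(k\in\cK_-),
\end{aligned}
\end{equation}
where $C_0$ is independent of $K$ and $S$. Taking $K=C_0+2$, we conclude by continuity that \eqref{eq:stage1} holds throughout the stage.

With $c_0=\min_k|c_k|$, we have $\norm{\bx}\leq C\delta e^{-c_0(\Gamma^*-\Gamma)}$. So this stage costs at most
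\begin{equation}\label{eq:cost1}
C\delta\int_S^\infty(1+y)^2e^{-2c_0y}+(1+y)^{-2}\,dy\leq\frac{C\delta}{1+S},
\end{equation}
with $C$ independent of $S$.

\emph{Stage 2: cancellation and return.} Let $\bar s_k=\sigma_k(\Gamma_0)$ on $\cK_+$ and $\bar s_k=\bar s_{k'}\bar s_{k''}$ on $\cK_-$. For fixed $S$, (B2) gives $\bar s_k\asymp s_k(\Gamma^*)$. Restart the clock and put $\tau=\delta t$, $\gamma=\delta\tilde\gamma$ and $W_k=w_k/\bar s_k$. Then
\begin{equation}\label{eq:scaled}
\frac{dW_k}{d\tau}=(\ii\omega_k/\delta+h_k\tilde\gamma)W_k+\hat g_k\tilde\gamma W_{k'}W_{k''}+E_k(W,\tilde\gamma),
\end{equation}
where the middle term is absent for $k\in\cK_+$. The analytic function $E$ has no constant or linear part in $W$. By \eqref{eq:rem} and Cauchy's estimates, on bounded sets
\begin{equation}\label{eq:lip}
|E(W,\tilde\gamma)-E(Y,\tilde\gamma)|\leq o(1)(|W|+|Y|)|W-Y|.
\end{equation}
By \eqref{eq:stage1}, the initial value $W^0$ satisfies
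\begin{equation}\label{eq:W0}
|W^0_k|=|\xi_k|+o(1)\quad(k\in\cK_+),\qquad|W^0_k|\leq|\xi_k|e^{\kappa_kS}+C_0+o(1)\quad(k\in\cK_-).
\end{equation}

Choose two functions independent of $\rho$. The first, $v(\tau)$, is bounded and piecewise continuous, and equals $-2/(c_0(\tau+\tau_0))$ for large $\tau$ and some constant $\tau_0$. The second, $b(\tau)\geq0$, has bounded variation, compact support and positive integral. Let $\Theta=\int_0^\tau v$ and $\Phi_k=\Omega_k\tau/\delta+(\operatorname{Im}\eta_k)\Theta$. For parameters $\chi_k=\bar\chi_{-k}$ in a fixed bounded set, use the real control
\[
\tilde\gamma=v+b\sum_{k\in\cK_-}\chi_ke^{-\ii\Phi_k}.
\]
Integration by parts gives $\int_0^\tau\tilde\gamma=\Theta+O(\delta)$. Thus $P_k(\tau)=\exp(\ii\omega_k\tau/\delta+h_k\int_0^\tau\tilde\gamma)$ satisfies $|P_k|\asymp(1+\tau)^{-2c_k/c_0}$.

Consider continuous functions with $W_{-k}=\bar W_k$, under the norm $\sup_\tau(1+\tau)^2|W|$. Define a Lyapunov--Perron map $W\mapsto\widehat W$ by
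\begin{align*}
\widehat W_k&=P_k\Big(W_k^0+\int_0^\tau P_k^{-1}E_k(W,\tilde\gamma)\Big)&&(k\in\cK_+),\\
\widehat W_k&=-P_k\int_\tau^\infty P_k^{-1}\big(\hat g_k\tilde\gamma\widehat W_{k'}\widehat W_{k''}+E_k(W,\tilde\gamma)\big)&&(k\in\cK_-).
\end{align*}
Both integral operators send functions bounded by $(1+\tau)^{-4}$ to functions bounded by $C(1+\tau)^{-2}$. If $E$ were zero, the map would be constant, with a value bounded uniformly in $\rho$ and $\chi$. By \eqref{eq:lip}, for small $\rho$ it is a contraction of a large ball. Its fixed point is within $o(1)$ of that value, depends continuously on $\chi$, and solves \eqref{eq:scaled}.

The fixed point has the required initial values on $\cK_+$. For $k\in\cK_-$,
\begin{align*}
W_k(0)&=-\hat g_kW^0_{k'}W^0_{k''}\int_0^\infty\tilde\gamma e^{\ii\Phi_k+\kappa_k\Theta}\,d\tau+o(1)\\
&=-\hat g_kW^0_{k'}W^0_{k''}\,\chi_k\int_0^\infty be^{\kappa_k\Theta}\,d\tau+o(1),
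\end{align*}
uniformly in $\chi$. The second line uses the Riemann--Lebesgue lemma, since the $\Omega_k$ are nonzero and distinct. The equations $W_k(0)=W_k^0$ now read $\chi=\chi^0+o(1)$, where $\chi^0$ is bounded by \eqref{eq:W0} and the error is continuous in $\chi$. Brouwer's theorem gives a solution, with
\begin{equation}\label{eq:chi}
|\chi_k|=\frac{|W^0_k|}{|\hat g_k\xi_{k'}\xi_{k''}|\int_0^\infty be^{\kappa_k\Theta}\,d\tau}+o(1).
\end{equation}
For this $\chi$ the fixed point is the actual trajectory. It has $\norm{\bx}\leq C\delta(1+\tau)^{-2}$ and $|\gamma|\leq C\delta(1+\tau)^{-1}$. Since $dt=d\tau/\delta$, its cost is $O(\delta)$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:sharp}]
Under (A4), $\cK_-=\{\pm q\}$. Select $q'=q''=p$, take $\delta=\rho^\alpha$, and define $\Gamma^*$ by $\sigma_p(\Gamma^*)=\delta$. Then $\sigma_q(\Gamma^*)=\delta^2$, so (B1) and (B2) hold.

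On $[0,\Gamma^*]$ we have $s_k\geq\sigma_q\geq\sigma_p^2$, and hence $\sigma^m\leq\delta^{|m|-2}s_k$. For an unselected triad, $\sigma_j\sigma_l/\sigma_{j+l}=\rho e^{\kappa_{jl}\Gamma}$, where $\kappa_{jl}<\kappa_{pp}$ and $\rho e^{\kappa_{pp}\Gamma^*}=1$. These two facts give (B3).

It remains to choose $v$ and $b$ well. Put $\cR=|\xi_p|e^{c_p(\Theta-S)}$, and take $S$ large enough that $\cR_0=\cR(0)<a_1$. Since $\bar s_k=o(\delta)$ for $k\neq\pm p$, Stage 2 costs
\begin{equation}\label{eq:cost2}
\delta\int_0^\infty\cR^2+\frac r2v^2+r|\chi_q|^2b^2\,d\tau+o(\delta).
\end{equation}
Let $\cR$ rise from $\cR_0$ to $a_1$ and immediately descend to $\cR_0$, according to $d\cR/d\tau=c_pv\cR$ with
\[
v=\pm\sqrt{2/r}\,\cR\sqrt{1-(\cR/a_1)^{2\mu}},\qquad b=r^{-1/2}\cR(\cR/a_1)^\mu.
\]
This takes a finite time $\tau_1$. Afterwards put $b=0$ and $v=-2/(c_0(\tau-\tau_1+1/\cR_0))$, which adds $O(\cR_0)$ to the integral in \eqref{eq:cost2}. On $[0,\tau_1]$,
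\[
\frac r2v^2+rb^2=\cR^2,\qquad\cR^2\,d\tau=\frac{\sqrt{r/2}}{c_p}\,\frac{|d\cR|}{\sqrt{1-(\cR/a_1)^{2\mu}}}.
\]
By \eqref{eq:a} and \eqref{eq:beta}, as $S\to\infty$,
\[
\int_0^{\tau_1}2\cR^2\,d\tau\to\frac{\sqrt{2r}\,\pi_\mu a_1}{c_p},\qquad\int_0^{\tau_1}b\cR^{\mu+1}\,d\tau\to\frac{\pi_\mu a_1^{\mu+1}}{\sqrt2(\mu+1)c_p}=\frac{|\xi_p|^\nu|\xi_q|}{|g_{pp}|}.
\]
Equations \eqref{eq:W0} and \eqref{eq:chi} give
\[
\limsup_{\rho\to0}|\chi_q|\leq\frac{|\xi_p|^\nu(|\xi_q|+C_0e^{-\kappa_{pp}S})}{|g_{pp}|\int_0^{\tau_1}b\cR^{\mu+1}\,d\tau},
\]
and the right side tends to $1$. Add \eqref{eq:cost1} and \eqref{eq:cost2}, let $\rho\to0$, and then let $S\to\infty$. This proves equality in \eqref{eq:law}.

Finally, apply \eqref{eq:final} to an optimal control. The function $(\mu y+y^{-\mu})/(\mu+1)$ is proper on $(0,\infty)$ and attains its minimum value $1$ only at $y=1$. Hence $R_*/a\to1$ as $\rho\to0$ and then $\varepsilon\to0$. Since $\norm{\bx(t_*)}\geq(\sqrt2-o(1))R_*$, the last claim follows.
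\end{proof}

In the original units, the main part of the control just constructed is, to leading order,
\begin{equation}\label{eq:control}
\gamma=\sqrt{2/r}\,R\Big(\pm\sqrt{1-(R/a)^{2\mu}}+\sqrt2\,(R/a)^\mu\cos\Phi\Big),\qquad R=|w_p|.
\end{equation}
The sign changes when $R$ reaches $a$, and $\Phi$ rotates at a frequency close to $2\omega_p-\omega_{2p}$.

\section{Application to Cyclic Games}\label{sec:cyclic}

The cyclic game proposed in \cite{GF} has $(\bL\bu)_i=u_{i+1}-u_{i-1}$ and $(\bM\bu)_i=u_{i+1}$. Thus
\[
\omega_k=\frac2N\sin\theta_k,\qquad h_k=\frac1Ne^{\ii\theta_k},\qquad\psi=\sum_iu_iu_{i+1}-\frac1N.
\]
For $N\geq5$ the $c_k$ take both signs, so the quasi-linearization fails. The identity
\[
\sin A+\sin B+\sin C-\sin(A+B+C)=4\sin\tfrac{A+B}2\sin\tfrac{A+C}2\sin\tfrac{B+C}2,
\]
together with its case $C=0$, proves (A1). Equation \eqref{eq:g} simplifies to
\begin{equation}\label{eq:gcyc}
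g_{jl}=-\frac{\cos\frac{\theta_j-\theta_l}{2}}{4\sqrt N\sin\frac{\theta_j}2\sin\frac{\theta_l}2},
\end{equation}
which is nonzero for every triad because $N$ is odd.

\subsection{The Optimal Cost near the Uniform State}

For $N=5$ take $p=1$. For $N\geq7$ replace $\bM$ by $-\bM$, in this subsection only, and take $p=n$, so that $q=-1$. In both cases $c_p=|\cos\theta_p|/N$, and
\[
\nu=\frac{3+\sqrt5}{2}\quad(N=5),\qquad\nu=\frac{\cos(2\pi/N)}{\cos(\pi/N)}\quad(N\geq7).
\]
The exponent $\alpha=(1+\nu)/(2+\nu)$ equals $(15+\sqrt5)/22$ for $N=5$. It is about $0.6285$ for $N=7$ and increases from there toward $2/3$. The next lemma is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:exponents}
Let $N\geq9$ be odd and let all $\xi_k\neq0$. For a suitable selection of triads, (B1)--(B3) hold with $\delta=\rho^{1/4}$ and $\Gamma^*=N\log(1/\rho)/\sqrt2$.
\end{lemma}

\begin{theorem}\label{thm:cyclic}
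Consider the cyclic game with odd $N\geq5$, and let all $\xi_k\neq0$. As $\rho\to0$:
\begin{enumerate}
\item The lower bound \eqref{eq:law} holds, with the values of $p$ and $\nu$ above.
\item For $N=5$ and $N=7$ it is an equality.
\item For $N\geq9$, $V(\rho\bm\xi)=O(\rho^{1/4})$.
\item Every optimal trajectory satisfies $\sup_t\norm{\bx}\geq\rho^{9/10}$ once $\rho$ is small.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (A2) follows from \eqref{eq:gcyc} and the ordering of the cosines. For $N=5$, (A3) holds because $\nu>1$. For $N\geq7$ we have $0.69<\nu<1$ and $\cos(2\pi/N)>0.62$, so
\[
-N\kappa_{jl}=\cos\theta_j+\cos\theta_l-\cos(\theta_j+\theta_l)\leq\tfrac32<(2+\nu)\cos(2\pi/N).
\]
This is (A3). For $N=5,7$ the only modes with $c_k<0$ are $\pm q$, and no $c_k$ vanishes, so (A4) holds. Theorem \ref{thm:sharp} gives the first two claims, and also the fourth for $N=5,7$.

The third claim follows from Lemma \ref{lem:exponents} and Proposition \ref{prop:upper}. For $N\geq9$, Proposition \ref{prop:overshoot} applies with $\Lambda=1+1/\nu<5/2$. It gives $\sup_t\norm{\bx}\geq c\rho^{1-1/(4\Lambda)}$, which exceeds $\rho^{9/10}$ for small $\rho$.
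\end{proof}

\subsection{Global Stabilization and Finite Cost}

We now allow any interior initial state. Two lemmas are needed, and both are proved in Appendix \ref{app:proofs}. Let $\mathcal{X}$ be the set of interior states that are fixed by no nontrivial rotation of the strategies.

\begin{lemma}\label{lem:volterra}
A positive solution of the periodic Volterra lattice $\dot u_i=u_i(u_{i+1}-u_{i-1})$ along which $\sum_iu_iu_{i+1}$ is constant must be stationary.
\end{lemma}

\begin{lemma}\label{lem:rank}
In the cyclic game with odd $N\geq5$, the Lie algebra generated by $\bF$ and $\bG$ has rank $N-1$ at every point of $\mathcal{X}$ sufficiently close to $\bu^*$.
\end{lemma}

\begin{theorem}\label{thm:global}
Consider the cyclic game with odd $N\geq5$, and let $\varepsilon>0$.
\begin{enumerate}
\item The feedback $\gamma=\varepsilon\big(\frac1N-\sum_iu_iu_{i+1}\big)$ makes $\bu^*$ globally asymptotically stable on the interior of $\Delta_N$.
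\item Any state in $\mathcal{X}$ can be steered to any other in finite time with $|\gamma|\leq\varepsilon$.
\item From every interior state and for every $r>0$, $V$ is finite, an optimal control exists, and every optimal trajectory converges to $\bu^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under the feedback, \eqref{eq:entropy} reads $\dot D=-\varepsilon\psi^2$. A closed-loop trajectory that stays in $\{\psi=0\}$ solves the Volterra lattice. By Lemma \ref{lem:volterra} it is stationary, so $u_{i+1}=u_{i-1}$ for all $i$. As $N$ is odd, it equals $\bu^*$. LaSalle's invariance principle proves the first claim.

Controlled flows are diffeomorphisms that commute with rotation, so they preserve $\mathcal{X}$. This set is connected, since it is an open simplex with finitely many affine subspaces of codimension at least two removed. Approximating the feedback by a piecewise constant control brings any point of $\mathcal{X}$ into the neighborhood of Lemma \ref{lem:rank}. By Lemma \ref{lem:geometric}(1), the Lie algebra has full rank on all of $\mathcal{X}$.

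The Volterra field is divergence free in $\mathbb{R}^N$ and conserves $\sum_iu_i$. It therefore preserves the finite Lebesgue measure of $\mathcal{X}$, and Poincar\'e recurrence makes its recurrent points dense. The second claim follows from Lemma \ref{lem:geometric}(2).

By Theorem \ref{thm:cyclic}, some point of $\mathcal{X}$ has finite cost. By the second claim, all of them do. Any other interior state has minimal period $d$ for a proper divisor $d$ of $N$. On states of period $d$, the variables $Nu_i/d$ follow the cyclic game with $d$ strategies, slowed by the factor $d/N$. This rescaling does not affect finiteness of the cost. The case $d\geq5$ has just been treated, and $d=1$ is trivial.

In the three-strategy game $\psi=-\frac12\norm{\bx}^2$. The feedback $\gamma=\varepsilon\norm{\bx}$ keeps the state in a sublevel set of $D$, where $\frac{d}{dt}\sqrt D\leq-c\norm{\bx}^2$. So its cost is finite too. Lemma \ref{lem:basic} completes the proof.
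\end{proof}

\section{Discussion and Future Directions}\label{sec:final}

In complete odd circulant games, commuting Jacobians lead to a monotone quasi-linearized control \cite{GF}. In odd cyclic games with five or more strategies, the same commutation makes the quasi-linearized cost infinite from almost every state, while the true cost is finite from every interior state. Along generic rays near the uniform state, an optimal planner must first make the population less even. For $N=5,7$, Equation \eqref{eq:control} describes dynamics that attain the optimal cost to leading order. We have not shown that exact minimizers converge to this waveform.

The main remaining question is the exponent for cyclic games with $N\geq9$. Several conjugate pairs of modes must then be cancelled, and our construction handles them in a single excursion. Alternating excursions may be cheaper, and we do not claim that either of our two bounds is sharp in this range. It would also be useful to have estimates that are uniform as some $\xi_k$ tend to zero, and to treat even $N$, where $c_k$ and $g_{jl}$ can vanish.

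\appendix

\section{Results from Geometric Control}\label{app:control}

The first statement below is part of the Hermann--Nagano theorem. The second is the controllability theorem for recurrent drift, due to Bonnard \cite{Bon81}. Both can be found in \cite{J97}.

\begin{lemma}\label{lem:geometric}
Let $\bF,\bG$ be analytic vector fields on a connected analytic manifold, with $\bF+\gamma\bG$ complete for each constant $\gamma$.
\begin{enumerate}
\item The rank of the Lie algebra they generate is constant along every trajectory with piecewise constant control.
\item Suppose this rank is full everywhere and the recurrent points of $\bF$ are dense. Then for every $\varepsilon>0$, any point can be steered to any other by a piecewise constant control with $|\gamma|\leq\varepsilon$.
\end{enumerate}
\end{lemma}

\section{Technical Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:exponents}]
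Here $c_k=-\cos\theta_k/N$. Write $\Gamma=Ny\log(1/\rho)$ with $0\leq y\leq1/\sqrt2$, so that $\sigma_k=\rho^{1+y\cos\theta_k}$. By symmetry take $0<k<N/2$, and put $C_k=\cos\theta_k$. Then $k\in\cK_-$ exactly when $C_k>0$, that is, when $k<N/4$.

For a monomial $w_{k_1}\cdots w_{k_d}$ of index $k$, put $\Sigma=-\sum_i\cos\theta_{k_i}$. Then $\sigma^m=\rho^{d-y\Sigma}$. If $d=2$, represent its modes by integers with $j+l=N+k$. This gives
\[
\Sigma=2\cos(\theta_k/2)\cos\big(\pi(j-l)/N\big).
\]
The unique unordered pair maximizing $\Sigma$ has $|j-l|\leq1$. Select this pair when $k<N/4$. Both its modes lie in $[N/2,3N/4)$, and hence in $\cK_+$. Its value is $\Sigma_k=2e_k\cos(\theta_k/2)$, where $e_k\in\{1,\cos(\pi/N)\}$.

For (B1), the coefficients are nonzero by \eqref{eq:gcyc}, and
\[
\Omega_k=-\tfrac4N\sin\varphi\,(e_k+\cos\varphi),\qquad\varphi=\pi k/N\in(0,\pi/4).
\]
The function $\sin\varphi(1+\cos\varphi)$ has derivative at least $1/\sqrt2$ on this interval. Its increments between successive $k$ are at least $\pi/(\sqrt2N)$, which exceeds $1-\cos(\pi/N)$. So these $\Omega_k$ are negative and strictly decreasing. Since $\Omega_{-k}=-\Omega_k$, all the frequencies are distinct.

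For (B2), $\sigma_k\leq\rho^{1-1/\sqrt2}\leq\delta$. If $k<N/4$, then $C_k\geq\sin(\pi/(2N))\geq1/N$, and
\[
\Sigma_k+C_k\geq\sqrt2\Big(1-\frac{\pi^2}{2N^2}\Big)+\frac1N\geq\sqrt2.
\]
This is the inequality $\sigma_k\leq\sigma_{k'}\sigma_{k''}$ at $y=1/\sqrt2$.

For (B3), write $s_k=\rho^{\lambda_k}$. Then $\lambda_k=1+yC_k$ if $C_k<0$, and $\lambda_k=\min(1+yC_k,2-y\Sigma_k)$ if $C_k>0$. We need the gap $d-y\Sigma-\lambda_k$ to exceed $0$ for $d\leq3$ and $\frac14$ for $d\geq4$, by a uniform margin.

For an unselected monomial with $d=2$, the gap is positive on the closed interval of $y$. Indeed $\Sigma<\Sigma_k$ if $C_k>0$, and $\Sigma+C_k<\sqrt2$ if $C_k<0$.

For larger $d$, the triangle and Cauchy--Schwarz inequalities give $1-\cos\sum_i\vartheta_i\leq d\sum_i(1-\cos\vartheta_i)$. Taking $\vartheta_i=\theta_{k_i}-\pi$ yields
\[
\Sigma\leq d-\frac{1-(-1)^dC_k}{d}.
\]
If $C_k>0$, then $\cos(\pi/N)>0.939$ and $\sqrt{2+2C_k}\geq\sqrt2+(2-\sqrt2)C_k$, so $\Sigma_k\geq1.32+C_k/2$. Using just $\Sigma\leq d$ when $d\geq5$, we obtain the following lower bounds for the gap:
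\[
\begin{array}{c|c|c}
&C_k<0&C_k>0\\\hline
d=3&2-\frac83y>0.11&1-(\frac83-1.32)y>0.04\\[2pt]
d=4&3-\frac{15}4y>0.34&2-2.43y>0.28\\[2pt]
d\geq5&4-5y>0.46&3-3.68y>0.39
\end{array}
\]
This proves (B3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:volterra}]
We use the Lax form of the lattice \cite{KvM75,Mos75}. Let $\mathbf{P}$ and $\mathbf{B}$ be the doubly infinite periodic matrices with entries $P_{i-1,i}=1$, $P_{i,i-1}=u_i$ and $B_{i,i-2}=u_iu_{i-1}$, and zeros elsewhere. The lattice equation is $\dot{\mathbf{P}}=\mathbf{P}\mathbf{B}-\mathbf{B}\mathbf{P}$. Hence the homogeneous polynomials $I_k=\sum_{i=0}^{N-1}(\mathbf{P}^{2k})_{ii}$, $k\geq1$, are conserved. So is $\prod_iu_i$. In particular $I_2=2\sum u_i^2+4\sum u_iu_{i+1}$ is conserved, and therefore $\sum u_i^2$ is constant along the given solution.

Let $\mathcal{I}\subset\mathbb{C}[\bu]$ be the ideal of polynomials vanishing on this solution. Let $Z\subset\mathbb{C}^N$ be the common zero set of their homogeneous parts of top degree. Suppose $Z=\{0\}$. By the Nullstellensatz, every monomial of large degree is then congruent modulo $\mathcal{I}$ to a polynomial of lower degree. So $\mathbb{C}[\bu]/\mathcal{I}$ is finite dimensional, each $u_i(t)$ takes finitely many values, and the solution is stationary.

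It remains to exclude a nonzero point of $Z$. Differentiation along the lattice preserves $\mathcal{I}$ and is homogeneous, so it sends each top-degree part to another one or to zero. By Taylor's theorem, the local complex solution through a point of $Z$ stays in $Z$. Denote such a nonzero solution again by $\bu(t)$. Along it,
\[
\prod_iu_i=0,\qquad\sum_iu_i^2=0,\qquad I_k=0\quad(k\geq1).
\]
Rotate the labels so that $u_0\equiv0$ and $u_1\not\equiv0$. Then $\mathbf{P}$ is block triangular, with a diagonal block $\mathbf{P}_0$ on the indices $0,\dots,N-1$. Since $\operatorname{tr}\mathbf{P}_0^{2k}=I_k=0$ for all $k\geq1$, this block is nilpotent.

Put $m_k=(\mathbf{P}^{2k})_{00}$, so that $m_0=1$ and $m_N=0$. The Lax equation and $u_0=0$ give
\[
\dot m_k=(\mathbf{P}^{2k})_{02}\,u_1u_2=m_{k+1}-u_1m_k.
\]
The function $y=\exp\int u_1\,dt$ therefore satisfies $y^{(k)}=m_ky$. It follows that $y$ is a nonconstant polynomial, and $u_1=\dot y/y$.

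Whenever $u_i\not\equiv0$ we have $u_{i+1}=u_{i-1}+\dot u_i/u_i$. By induction, each of $u_1,u_2,\dots$, up to the next vanishing coordinate, is the logarithmic derivative of a rational function. The same argument applies to every other run of nonvanishing coordinates. So each $u_i$ is rational, and $tu_i(t)$ tends to an integer $n_i$ as $t\to\infty$, with $n_1=\deg y\geq1$. But $\sum u_i^2\equiv0$ forces $\sum n_i^2=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Work in the coordinates of Lemma \ref{lem:nf}, with $\partial_k=\partial/\partial w_k$. Let $\mathfrak{g}$ be the complex Lie algebra generated by $\bF$ and $\bG$. Call a homogeneous vector field \emph{leading} if it is zero or is the part of lowest degree of an element of $\mathfrak{g}$. The leading fields of each degree form a vector space, and brackets of leading fields are leading.

Up to sign, the lowest part of $[\bF,\bG]$ is $\sum\ii\Omega_{jl}g_{jl}w_jw_l\partial_{j+l}$. Every triad has a nonzero coefficient in this sum. Bracketing with the linear part of $\bG$ multiplies $w_jw_l\partial_{j+l}$ by $\eta_{jl}$, where
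\[
N\eta_{jl}-1=4\sin\tfrac{\theta_j}2\sin\tfrac{\theta_l}2\,e^{\ii(\theta_j+\theta_l)/2}.
\]
The argument of this number determines $j+l$ modulo $N$. Thus $\eta_{jl}$ determines both the product and the sum of $e^{\ii\theta_j}$ and $e^{\ii\theta_l}$, and hence the unordered pair $\{j,l\}$. By Vandermonde's determinant, each $w_jw_l\partial_{j+l}$ is leading.

Call a monomial \emph{reduced} if no nonempty subcollection of its modes sums to zero. There are finitely many reduced monomials. If $w^m$ is reduced, with index $k$ and degree at least two, then $w^m\partial_k$ is leading. To see this by induction, write $w^m=w^{m'}w_l$, where $m'$ has index $j$. Reducedness implies that $w_k$ does not divide $w^{m'}$. So $[w^{m'}\partial_j,w_jw_l\partial_k]$ is a nonzero multiple of $w^m\partial_k$.

Let $w$ be a point of $\mathcal{X}$ near $\bu^*$, and let the covector $\bm\lambda$ annihilate $\mathfrak{g}$ at $w$. Put $\varrho=\max_k|w_k|$ and
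\[
Q=\max\{|\lambda_k||w^m|\varrho^{1-|m|}: k\text{ is a mode and }m\text{ has index }k\}.
\]
Deleting a factor of index zero does not decrease this expression, so the maximum is attained at a reduced monomial. Apply \eqref{eq:Od} to the higher terms of an element of $\mathfrak{g}$. For each leading field $Y$ of degree $d$ in a fixed finite list, we get
\begin{equation}\label{eq:lead}
|\bm\lambda\cdot Y(w)|\leq C\varrho^dQ.
\end{equation}

Suppose $Q>0$. For small $\varrho$, \eqref{eq:lead} shows that no reduced monomial of degree two or more attains the maximum. Thus $Q=|\lambda_kw_k|$ for some $k$. Choose $j$ with $|w_j|=|w_{-j}|=\varrho$, with its sign fixed so that $l=k+j\neq0$. Apply \eqref{eq:lead} to $Y_1=w_jw_k\partial_l$ and $Y_2=w_{-j}w_l\partial_k$, and multiply the two estimates. The result is $|\lambda_lw_l|\leq C^2\varrho^2Q$. Up to sign,
\[
[Y_1,Y_2]=w_jw_{-j}(e_1w_k\partial_k-e_2w_l\partial_l),\qquad e_1,e_2\in\{1,2\}.
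\]
For this field \eqref{eq:lead} gives $1-2C^2\varrho^2\leq C\varrho$, which is false for small $\varrho$.

Hence $Q=0$. No nontrivial rotation fixes $w$, so the modes with $w_j\neq0$ generate $\mathbb{Z}_N$. Every mode is then the index of a monomial that is nonzero at $w$, and $\bm\lambda=\mathbf{0}$.
\end{proof}

\end{document}
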